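# A short proof that PCMCI recovers the time series graph

Claude

*Autonomous unpublished manuscript*

## Abstract

PCMCI reconstructs lagged causal links in two stages: it selects conditioning variables and then runs one conditional independence test per candidate link. Runge et al. showed that, with error-free tests and the standard causal assumptions, it returns the true graph. Existing proofs treat true and absent links separately and rely on the calculus of conditional independence. Here we replace both derivations by one chain of set inclusions, applied to the conditional law of a variable given the past. The proof takes a few lines from the definitions. It uses Faithfulness once, and it does not depend on how the first stage ranks variables or when it stops.

## Introduction

Why can a test with a handful of conditions decide a link that is defined by conditioning on the entire past? How well must those conditions be chosen? For the causal discovery method PCMCI, these questions are the subject of the consistency theorem of Runge, Nowack, Kretschmer, Flaxman and Sejdinovic [1, Theorem 1]. The first stage of the method, PC₁, prunes a list of candidate parents. The second stage, the momentary conditional independence (MCI) test, examines each link given the surviving candidates.

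The original proof argues that PC₁ keeps every parent, and then that it keeps nothing else. It goes on to handle absent and true links in two derivations that use decomposition, weak union and contraction. The simplest proof we know of is Runge's proof for the extension PCMCI⁺ [2, Sect. S2.2], specialized to lagged links. It needs only that PC₁ keeps every parent, and only Adjacency Faithfulness [3]. It invokes that assumption a second time to retain true links, and removes absent links by the Markov condition and weak union. Screening for a superset of the parents and then testing again also underlies the results of Mogensen [4, Props. 5.1 and 5.2] for local independence graphs.

We present a proof in which the second stage needs neither Faithfulness nor any of these rules. It shows directly that the MCI test and the definition of a link ask equivalent questions about the same conditional law. Two ingredients are borrowed. The observation that PC₁ cannot delete a parent comes from [1, 2], and we reprove it in one sentence. Reading conditional independence as a statement about the arguments of a conditional law is classical [5].

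## Causal discovery

### Motivating example

A small model shows what a proof can ask of the first stage. With independent standard normal noise terms, let

$$
\begin{aligned}
A_t&=\eta^A_t, & C_t&=B_{t-1}+\eta^C_t, & Y_t&=2A_{t-2}+B_{t-2}+\eta^Y_t,\\
B_t&=\eta^B_t, & D_t&=A_{t-1}+B_{t-1}+\eta^D_t.
\end{aligned}\tag{1}
$$

The parents of $Y_t$ are $A_{t-2}$ and $B_{t-2}$. Even with exact partial correlations, PC₁ as printed in [1] also returns $C_{t-1}$, because it stops before testing that variable given both parents (Supplementary Sect. S3.1). The same happens for faithful models arbitrarily close to (1).

Thus the claim that PC₁ finds exactly the parents [1, Lemma 2] fails for the printed stopping rule. We claim no priority for noticing the problem: the October 2026 revision of [2] corrects the corresponding rule in PCMCI⁺. The proof below covers both rules.

### Conditional law approach

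Fix a target $Y$, and let $g$ be its conditional law given the whole past. By the Markov condition, $g$ can be computed from the parents of $Y$. Every set of past variables that contains the parents therefore gives the same conditional law $g$.

Now consider a candidate cause $X$. Provided PC₁ has lost no parent, the MCI test asks whether $g$ can be computed from the conditioning set alone, without $X$. This set contains all parents other than $X$, so the answer is yes if $X$ is not a parent. It is contained in the past with $X$ removed, so the answer is no if $X$ is a parent.

## Results

### Theoretical properties of PCMCI

Supplementary Sect. S2.1 makes this argument precise and proves the full theorem of [1]. No densities, positivity, finite entropies or model equations are assumed. Section S2.2 records two consequences. Faithfulness can be weakened to the requirement that PC₁ deletes no parent. Also, the significance level of PC₁ may stay fixed as the sample grows.

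### PCMCI on the example

In model (1), $g$ is the normal law with mean $2A_{t-2}+B_{t-2}$ and variance one. When MCI tests $C_{t-1}$, both parents are among the conditions and determine $g$, so no link is drawn. When it tests either parent, the remaining conditions do not determine $g$, so the link is drawn.

### Comparison with earlier proofs

| | Ref. [1] | Ref. [2], lagged case | This paper |
|---|---|---|---|
| Required output of PC₁ | exact parents | superset | superset |
| Faithfulness invoked | in two lemmas | in both stages | once, for PC₁ |
| Independence rules invoked | decomposition, weak union, contraction | weak union | none |
| Analysis of MCI | two derivations | two derivations | one cycle of implications |

The independence rules are replaced by the fact that a function of some variables is also a function of more variables. The saving over [1] is large. The saving over [2] is smaller, since that proof is already short.

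## Discussion and conclusion

PCMCI is consistent because its conditioning set lies between two sets that give the same answer: the other parents and the rest of the past. Faithfulness places it in that range, and the Markov condition makes the two ends agree. Neither assumption can simply be dropped (Sect. S3.2). Choices within the range, such as adding the parents of the candidate cause, matter for power and calibration in finite samples but cannot change the limiting graph. As in [1], the result gives no uniform rate of convergence.

# Supplementary Material

## S1 Causal discovery

### S1.1 Conditional independence and time series graphs

Let $\mathbf X_t=(X^1_t,\dots,X^N_t)$, $t\in\mathbb Z$, be a stationary process. We call the variables $X^i_s$ *nodes* and write $\mathbf X^-_t$ for the set of nodes with $s<t$.

For a node $Y$ and a set of nodes $\mathcal W$, the conditional law $\mathcal L(Y\mid\mathcal W)$ is the family of conditional probabilities $h_E=\Pr(Y\in E\mid\mathcal W)$, indexed by the measurable sets $E$. By definition, $h_E$ is the almost surely unique $\sigma(\mathcal W)$-measurable variable with

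$$\mathbb E[h_E\mathbf 1_F]=\Pr(\{Y\in E\}\cap F)\qquad\text{for all }F\in\sigma(\mathcal W).$$

We say that this law *is a function of* $\mathcal S$ if each $h_E$ agrees almost surely with a $\sigma(\mathcal S)$-measurable variable. For $\mathcal S\subseteq\mathcal W$, the defining identities for $\mathcal S$ are among those for $\mathcal W$, so

$$\mathcal L(Y\mid\mathcal W)=\mathcal L(Y\mid\mathcal S)\iff\mathcal L(Y\mid\mathcal W)\text{ is a function of }\mathcal S.\tag{S1}$$

Conditional independence $\mathcal U\perp\!\!\!\perp Y\mid\mathcal S$ has its usual meaning, $\mathcal L(Y\mid\mathcal U,\mathcal S)=\mathcal L(Y\mid\mathcal S)$.

**Definition 1 (Time series graph [1]).** Let $Y=X^j_t$ and $X\in\mathbf X^-_t$. The graph $\mathcal G$ contains the link $X\to Y$ exactly when $X\perp\!\!\!\perp Y\mid\mathbf X^-_t\setminus\{X\}$ fails. It has no other links. The nodes with a link into $Y$ are its parents $\mathcal P(Y)$.

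### S1.2 Causal discovery method (PCMCI)

The method [1, Algorithms S1 and S2] has two stages.

1. **PC₁.** For each $Y=X^j_t$, list all nodes at lags $1,\dots,\tau_{\max}$. In round $p=0,1,\dots$, test each listed node against $Y$ given the first $p$ other listed nodes. After the round, delete the nodes found independent. Sort the rest in decreasing order of the smallest absolute test statistic each has received so far. Round $p$ is run only if more than $p$ nodes remain. The final list is $\widehat{\mathcal P}(Y)$.

2. **MCI.** For each $X=X^i_{t-\tau}$ with $1\le\tau\le\tau_{\max}$, put
$$\mathcal S=\big(\widehat{\mathcal P}(Y)\setminus\{X\}\big)\cup\widehat{\mathcal P}_{p_X}(X),\tag{S2}$$
where $\widehat{\mathcal P}_{p_X}(X)$ consists of the first $p_X$ entries of $\widehat{\mathcal P}(X^i_t)$, shifted back by $\tau$. The estimate $\widehat{\mathcal G}$ contains $X\to Y$ exactly when the test rejects $X\perp\!\!\!\perp Y\mid\mathcal S$.

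The nodes of $\widehat{\mathcal P}_{p_X}(X)$ are earlier than $X$, so $\mathcal S\subseteq\mathbf X^-_t\setminus\{X\}$ always holds.

## S2 Properties of PCMCI

### S2.1 Consistency

We work in the setting of [1]. Tests are consistent and taken in the population limit, so they make no errors. There are no contemporaneous effects. No link has a lag above $\tau_{\max}$; this is implicit in [1], since longer links are never tested. The causal assumptions are as follows.

- **Causal Sufficiency.** There are no unobserved common drivers. This gives $\mathcal G$ its causal meaning and plays no further role in the proof.
- **Causal Markov Condition.** For each $Y=X^j_t$, we have $\mathbf X^-_t\setminus\mathcal P(Y)\perp\!\!\!\perp Y\mid\mathcal P(Y)$.
- **Faithfulness.** Conditional independence implies separation in $\mathcal G$. In particular, two linked nodes, which no set separates, are dependent given any set of other nodes.

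**Theorem 1 (Consistency).** *Under these assumptions, $\widehat{\mathcal G}=\mathcal G$.*

*Proof.* Fix $X$, $Y$ and $\mathcal S$ as in (S2), and write $\mathcal P=\mathcal P(Y)$ and $g=\mathcal L(Y\mid\mathbf X^-_t)$. PC₁ starts with all parents on its list and deletes a node only on finding an independence, so by Faithfulness it keeps them all. Hence

$$\mathcal P\setminus\{X\}\ \subseteq\ \mathcal S\ \subseteq\ \mathbf X^-_t\setminus\{X\}.\tag{S3}$$

By the Markov condition, $g$ is a function of $\mathcal P$, and thus of $\mathcal S\cup\{X\}$. By (S1), $g=\mathcal L(Y\mid X,\mathcal S)$, and MCI omits the link exactly when $g$ is a function of $\mathcal S$. Now

$$
X\notin\mathcal P
\ \Longrightarrow\ g\text{ is a function of }\mathcal S
\ \Longrightarrow\ g\text{ is a function of }\mathbf X^-_t\setminus\{X\}
\ \Longrightarrow\ X\notin\mathcal P.
$$

The first two implications follow from the two inclusions in (S3). The third is Definition 1, read through (S1). So MCI omits the link exactly when $X\notin\mathcal P$. ∎

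### S2.2 Extensions

Nothing from here on is needed for Theorem 1.

**Other selection rules.** The proof uses PC₁ and Faithfulness only to obtain (S3). It therefore applies to every $p_X$, every ranking or stopping rule, and any number of conditioning sets per round. Without Faithfulness, the conclusion still holds whenever the first stage keeps all parents.

**Lag zero.** Algorithm S2 of [1] can also test contemporaneous pairs, which Definition 1 never links. Suppose the Markov condition is read as also screening $Y$ off from the other nodes at time $t$. Then the law of $Y$ given those nodes and the past is a function of $\mathcal P\subseteq\mathcal S$. By (S1), it equals both $\mathcal L(Y\mid X,\mathcal S)$ and $\mathcal L(Y\mid\mathcal S)$, so these tests add no link.

**Corollary 1 (Sample version).** *In the setting of Theorem 1, run the tests on a sample of length $T$. Suppose that, for each fixed triple $(X,Y,\mathcal S)$, the following events have probability tending to zero as $T\to\infty$:*

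*(i) the PC₁ test accepts an independence that is false;*

*(ii) the MCI test gives the wrong answer.*

*Then $\Pr(\widehat{\mathcal G}=\mathcal G)\to1$.*

*Proof.* All tests involve lags of at most $2\tau_{\max}$, so up to time shifts only finitely many triples can occur. By a union bound, with probability tending to one, neither event occurs for any of them. In that case (S3) holds and every MCI answer is correct, so the proof of Theorem 1 applies. ∎

Condition (i) concerns power only, so the significance level of PC₁ need not tend to zero.

## S3 Examples

### S3.1 PC₁ on model (1)

Take $\tau_{\max}=2$, and abbreviate $A=A_{t-2}$, $B=B_{t-2}$, $C=C_{t-1}$, $D=D_{t-1}$ and $Y=Y_t$. All other candidates are independent of $Y$ and are deleted in round 0. The table gives the squared partial correlations with $Y$, with the conditioning sets in parentheses.

| Round | $A$ | $D$ | $B$ | $C$ |
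|---|---|---|---|---|
| 0 | $2/3$ | $1/2$ | $1/6$ | $1/12$ |
| 1 | $1/2\ (D)$ | $1/4\ (A)$ | $1/2\ (A)$ | $1/4\ (A)$ |
| 2 | $2/3\ (D,B)$ | $0\ (A,B)$ | $1/3\ (A,D)$ | $1/9\ (A,D)$ |

After round 1, the running minima are $1/2,\ 1/4,\ 1/6,\ 1/12$, so the order remains $A,D,B,C$. Round 2 deletes $D$. Only three nodes are left, so round 3 is not run, and $\widehat{\mathcal P}(Y)=\{A,B,C\}$.

In this model $\operatorname{Cov}(B,Y\mid D)=1-1\cdot3/3=0$. Adjacency Faithfulness therefore fails, though at a test that PC₁ never performs. By Sect. S2.2, MCI still recovers the parents of $Y$.

For a faithful example, perturb the five coefficients and the noise variances slightly. The independences met in the run hold for all parameter values. The nonzero entries and strict rankings persist by continuity, so the run is unchanged. The process consists of independent copies of one five-node linear Gaussian model, and is faithful whenever that model is. A linear Gaussian model on a finite directed acyclic graph is faithful for Lebesgue-almost all parameter values [6, Theorem 3.2]. Hence there are faithful models arbitrarily close to (1) with $\widehat{\mathcal P}(Y)\ne\mathcal P(Y)$.

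### S3.2 Role of the assumptions

**Without Faithfulness.** Let $Y_t=A_{t-1}+B_{t-1}+\eta_t \pmod 2$, where all $A_t,B_t,\eta_t$ are independent bits, $A_t$ and $B_t$ are fair, and $\Pr(\eta_t=1)=1/4$. The process $(A,B,Y)$ satisfies the Markov condition, and $Y_t$ has two parents. All nodes are pairwise independent, so PC₁ deletes every candidate and MCI draws no link.

**Without the Markov condition.** Let $X_t=U+\eta_t$, where $U$ and all $\eta_t$ are unobserved independent standard normal variables. Averaging the past with any one node removed recovers $U$. Hence $\mathcal G$ has no links, and Faithfulness holds trivially. Any two nodes have covariance $1/(k+1)$ given $k$ others, so PCMCI draws every link it tests.
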